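\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate,bbm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SR}{\mathbb{SR}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}

\title{A Short Proof of the S-Lemma for Noncommutative Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the S-lemma of Guo, Yan and Zhi for matrix-valued noncommutative polynomials. Direct sums make the joint values of the two polynomials a convex cone, and one separating hyperplane then gives the completely positive multiplier. The proof does not use the degree, so the theorem extends from homogeneous quadratic polynomials to all symmetric polynomials. The hereditary version follows in the same way. Two examples show that the multiplier must be allowed to vanish and that the projection in the hypothesis cannot be removed.
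\end{abstract}

\maketitle

\section{Introduction}

Let $f$ and $g$ be real quadratic forms, with $g$ positive somewhere. By the classical S-lemma, $g\ge0$ implies $f\ge0$ exactly when $f-\lambda g$ is nonnegative for some $\lambda\ge0$ \cite{PT,Yak}. Certificates of this kind have been studied extensively for noncommuting variables. Helton characterized globally positive polynomials as sums of squares \cite{Hel}. Helton, Klep and McCullough treated positivity on the solution set of a linear matrix inequality \cite{HKMconvex,HKMlinear}. Versions with operator coefficients are due to Zalar \cite{Zal} and to Jindal, Klep and McCullough \cite{JKM}. Cimpri\v{c} considered inequalities tested on a matrix tuple together with a vector \cite{Cim}. Guo, Yan and Zhi \cite{GYZ} obtained an S-lemma for homogeneous quadratic matrix-valued polynomials, in which a completely positive map takes the place of $\lambda$. The purpose of this paper is to prove their theorem by a simpler method.

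We keep the notation of \cite{GYZ}. Thus $\SR^n$ is the space of real symmetric $n\times n$ matrices, $\Id_n$ is the identity matrix, and $\mathbbm{1}_n$ is the identity map of $\R^{n\times n}$. For a symmetric matrix or a quadratic form, $\succeq0$ means positive semidefinite and $\succ0$ means positive definite. Standard basis vectors are written $e_i$.

The main theorem of Guo, Yan and Zhi \cite[Theorem 1.2]{GYZ} concerns the case
\[
f(x)=\sum_{i,j=1}^m A_{ij}x_ix_j,\qquad g(x)=\sum_{i,j=1}^m B_{ij}x_ix_j
\]
of the following result.

\begin{theorem}\label{main}
Let $f$ and $g$ be symmetric noncommutative polynomials in $x_1,\dots,x_m$, of any degrees, with coefficients in $\R^{q\times q}$. Assume that $g(\hat X)\succ0$ for some tuple $\hat X$ of symmetric matrices. Then the following are equivalent.
\begin{enumerate}[\upshape (1)]
\item For every $n>q$ and $X\in(\SR^n)^m$,
\[
(\Id_q\otimes P)g(X)(\Id_q\otimes P)\succeq0
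\ \Longrightarrow\
(\Id_q\otimes P)f(X)(\Id_q\otimes P)\succeq0,
\]
where $P$ is the orthogonal projection of $\R^n$ onto its last $q$ coordinates.
\item Some completely positive map $\phi:\R^{q\times q}\to\R^{q\times q}$ satisfies
\[
f(X)-(\phi\otimes\mathbbm{1}_n)g(X)\succeq0
\quad\text{for every $n\ge1$ and $X\in(\SR^n)^m$.}
\]
\end{enumerate}
Unless $f(X)\succeq0$ for all $X$, every map $\phi$ as in \textup{(2)} is nonzero.
\end{theorem}

The statement in \cite{GYZ} requires $\phi\ne0$ even when $f$ is positive semidefinite everywhere. That requirement is false in general (Example \ref{zero}), and the argument in \cite{GYZ} does not exclude $\phi=0$. Proposition \ref{nonzero} determines exactly when a nonzero $\phi$ exists. With the same correction, our proof also gives the hereditary S-lemma \cite[Theorem 1.3]{GYZ}.

\begin{theorem}\label{hered}
Let $f=\sum_{i,j=1}^m A_{ij}x_ix_j^T$ and $g=\sum_{i,j=1}^m B_{ij}x_ix_j^T$, where $A_{ij}=A_{ji}^T$ and $B_{ij}=B_{ji}^T$ lie in $\R^{q\times q}$. Assume that $g(\hat X)\succ0$ for some tuple $\hat X$ of square matrices. Then the following are equivalent.
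\begin{enumerate}[\upshape (1)]
\item For every $n\ge1$ and $X\in(\R^{n\times n})^m$, $g(X)\succeq0$ implies $f(X)\succeq0$.
\item Some completely positive map $\phi:\R^{q\times q}\to\R^{q\times q}$ satisfies $f(X)-(\phi\otimes\mathbbm{1}_n)g(X)\succeq0$ for every $n\ge1$ and $X\in(\R^{n\times n})^m$.
\end{enumerate}
\end{theorem}

The proof of Theorem \ref{main} consists of Lemma \ref{sep} and the three steps in Section \ref{proof}. Beyond linear algebra, it uses only that two disjoint nonempty convex subsets of a finite-dimensional space are weakly separated by a hyperplane \cite[Theorem 11.3]{Roc}. We compare it with the earlier methods at the end of the paper.

\section{Preliminaries}

\subsection{Evaluating matrix-valued polynomials}
A matrix-valued polynomial is a finite sum $h=\sum_\omega H_\omega\,\omega$ over words $\omega$ in $x_1,\dots,x_m$, with $H_\omega\in\R^{q\times q}$. It is symmetric if reversing a word transposes its coefficient. In that case its value $h(X)=\sum_\omega H_\omega\otimes\omega(X)$ at $X\in(\SR^n)^m$ is a symmetric operator on $\R^q\otimes\R^n$. The empty word has value $\Id_n$.

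Identify $\R^q\otimes(\R^n\oplus\R^{n'})$ with $(\R^q\otimes\R^n)\oplus(\R^q\otimes\R^{n'})$. Checking one word at a time gives, for orthogonal $U$,
\begin{equation}\label{rules}
\begin{aligned}
h(X\oplus X')&=h(X)\oplus h(X'),\\
h(UXU^T)&=(\Id_q\otimes U)\,h(X)\,(\Id_q\otimes U)^T.
\end{aligned}
\end{equation}

\subsection{The separation step of the classical S-lemma}
Yakubovich's proof of the classical S-lemma \cite{Yak} has two parts; see also \cite{PT}. The joint range of two quadratic forms is convex by a theorem of Dines \cite{Din}, and it is then separated from an open quadrant. The next lemma is this standard separation argument with a matrix in the second coordinate.

\begin{lemma}\label{sep}
Let $K$ be a convex cone of pairs $(a,G)$, where $a\in\R$ and $G$ is a quadratic form on $\R^r$. Suppose that
\begin{enumerate}[\upshape (a)]
\item some $(\hat a,\hat G)\in K$ has $\hat G\succ0$;
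\item every $(a,G)\in K$ with $G\succ0$ has $a\ge0$.
\end{enumerate}
Then there are $v_1,\dots,v_r\in\R^r$ such that $a\ge\sum_k G(v_k)$ for all $(a,G)\in K$.
\end{lemma}

\begin{proof}
Identify quadratic forms with matrices in $\SR^r$. By (b), $K$ is disjoint from the open convex cone $O=\{(a,G): a<0,\ G\succ0\}$. Since both sets are cones, separation gives a nonzero linear functional
\[
\ell(a,G)=\alpha a-\tr(ZG),\qquad \alpha\in\R,\quad Z\in\SR^r,
\]
with $\ell\ge0$ on $K$ and $\ell\le0$ on $O$. As $O$ is open, $\ell<0$ on $O$. The points $(-1,0)$ and $(0,vv^T)$, $v\in\R^r$, lie in the closure of $O$, so $\alpha\ge0$ and $Z\succeq0$. If $\alpha=0$, then $0\le\ell(\hat a,\hat G)=\ell(-1,\hat G)<0$, which is absurd. Hence we can write $Z/\alpha=\sum_{k=1}^r v_kv_k^T$, and $\ell\ge0$ on $K$ is the required inequality.
\end{proof}

\subsection{Completely positive maps}
A linear map $\phi:\R^{q\times q}\to\R^{q\times q}$ is completely positive if every $\phi\otimes\mathbbm{1}_n$ preserves positive semidefiniteness. Any matrices $V_k\in\R^{q\times q}$, finite in number, define such a map by
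\begin{equation}\label{kraus}
\phi(B)=\sum_k V_k^TBV_k,
\end{equation}
because $(\phi\otimes\mathbbm{1}_n)M=\sum_k(V_k\otimes\Id_n)^TM(V_k\otimes\Id_n)$.

\section{S-lemma for matrix-valued polynomials of any degree}\label{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(2)$\Rightarrow$(1). For any matrix $Q$ with $n$ rows, compression by $\Id_q\otimes Q$ acts on the second tensor factor, while $\phi$ acts on the first. So (2) gives
\begin{equation}\label{easy}
(\Id_q\otimes Q)^Tf(X)(\Id_q\otimes Q)\succeq
(\phi\otimes\mathbbm{1})\bigl[(\Id_q\otimes Q)^Tg(X)(\Id_q\otimes Q)\bigr].
\end{equation}
Take $Q=P$ and use complete positivity.

(1)$\Rightarrow$(2). For $V\in\R^{q\times q}$ and $w\in\R^q\otimes\R^n$, abbreviate $(V\otimes\Id_n)w$ to $Vw$. To each $X\in(\SR^n)^m$ and each $w\in\R^q\otimes\R^n$ attach a number and a quadratic form on $\R^{q\times q}$:
\begin{equation}\label{pair}
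a=w^Tf(X)\,w,\qquad G(V)=(Vw)^Tg(X)\,(Vw).
\end{equation}
Let $K$ be the set of all the resulting pairs $(a,G)$, for all $n\ge1$.

\smallskip
\emph{Step 1: $K$ is a convex cone.} If $(X,w)$ gives $(a,G)$ and $(X',w')$ gives $(a',G')$, then by \eqref{rules}, $(X\oplus X',\,sw\oplus tw')$ gives $s^2(a,G)+t^2(a',G')$.

\smallskip
\emph{Step 2: $K$ satisfies \textup{(a)} and \textup{(b)} of Lemma \ref{sep}.} Write $w=\sum_{i=1}^q e_i\otimes w_i$, and let $L\subseteq\R^n$ be the span of the $w_i$. Since $Vw=\sum_i e_i\otimes\sum_jV_{ij}w_j$, the linear map $V\mapsto Vw$ has range $\R^q\otimes L$. It is therefore injective exactly when $\dim L=q$, and
\begin{equation}\label{key}
G\succ0\iff \dim L=q\ \text{ and $g(X)$ is positive definite on }\R^q\otimes L.
\end{equation}

For (a), let $X$ be the direct sum of $q$ copies of $\hat X$, and choose $w_1,\dots,w_q$ linearly independent.

For (b), let $G\succ0$, so that $\dim L=q$. By \eqref{rules}, the pair $(a,G)$ is unchanged when $(X,w)$ is replaced by $(X\oplus0,\,w\oplus0)$, or by $(UXU^T,(\Id_q\otimes U)w)$ with $U$ orthogonal. We may thus assume that $n>q$ and $L=\ran P$. By \eqref{key} and (1), $f(X)$ is positive semidefinite on $\R^q\otimes L$. This subspace contains $w$, so $a\ge0$.

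\smallskip
\emph{Step 3: the multiplier.} Lemma \ref{sep}, with $r=q^2$, gives $V_1,\dots,V_{q^2}\in\R^{q\times q}$ such that, for all $X$ and $w$,
\[
w^Tf(X)\,w\ \ge\ \sum_k(V_kw)^Tg(X)\,(V_kw)
\ =\ w^T\bigl[(\phi\otimes\mathbbm{1}_n)g(X)\bigr]w,
\]
where $\phi$ is the map \eqref{kraus}. This is (2).

Finally, (2) with $\phi=0$ says that $f(X)\succeq0$ for all $X$, which proves the last assertion.
\end{proof}

\begin{remark}\label{allQ}
By \eqref{easy}, the equivalent conditions of Theorem \ref{main} give the implication in (1) for the compression by every orthogonal projection, and indeed by every rectangular matrix $Q$. This recovers \cite[Corollary 5.1]{GYZ}.
\end{remark}

\begin{remark}
The coefficients of $f$ and $g$ need not have the same size. If those of $g$ are $p\times p$, compress $g(X)$ by $\Id_p\otimes P$ in (1) and let $V$ range over $\R^{p\times q}$. The same proof produces $\phi:\R^{p\times p}\to\R^{q\times q}$.
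\end{remark}

\section{Other variants of the S-lemma}

\subsection{Nonzero multipliers}

\begin{example}\label{zero}
Take $q=1$, $f=x_1^2$ and $g=x_2^2$. Then $g(0,1)>0$, and condition (1) of Theorem \ref{main} holds because $f(X)\succeq0$ for all $X$. A nonzero completely positive map of $\R$ is multiplication by some $\lambda>0$, and $f-\lambda g$ is negative at $(0,1)$. So $\phi=0$ is the only multiplier. The pair $x_1x_1^T$, $x_2x_2^T$ shows the same for Theorem \ref{hered}.
\end{example}

The cone $K$ of the pairs \eqref{pair} detects when this happens. Put $N(V)=\tr(V^TV)$.

\begin{proposition}\label{nonzero}
In Theorem \ref{main}, suppose that \textup{(1)} holds. Then \textup{(2)} holds with some $\phi\neq0$ if and only if there is $c>0$ such that $a\ge c$ for all $(a,G)\in K$ with $G\succeq N$.
\end{proposition}

\begin{proof}
Let $\phi\ne0$ satisfy (2). Choi's argument \cite{Choi} puts $\phi$ in the form \eqref{kraus}: the matrix $\sum_{i,j}\phi(e_ie_j^T)\otimes e_ie_j^T$ is positive semidefinite, so it equals $\sum_k u_ku_k^T$, and one defines $V_k$ by $u_k=\sum_iV_k^Te_i\otimes e_i$. If $(a,G)\in K$ and $G\succeq N$, then $a\ge\sum_kG(V_k)\ge\sum_kN(V_k)$. The last sum is a positive constant.

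Conversely, given $c$, consider the convex cone
\[
K'=\{(a-tc,\ G-tN):(a,G)\in K,\ t\ge0\}\supseteq K.
\]
If $G-tN\succ0$, then $a\ge tc$. This is Step 2 when $t=0$, and follows on dividing $(a,G)$ by $t$ when $t>0$. So Lemma \ref{sep} applies to $K'$, and the resulting $V_k$ give (2) as in Step 3. At the point $(-c,-N)\in K'$ the lemma reads $\sum_kN(V_k)\ge c$. Hence $\tr\phi(\Id_q)>0$.
\end{proof}

\subsection{The condition without projection}
Guo, Yan and Zhi ask \cite[Section 6.1]{GYZ} whether, for homogeneous quadratic $f$ and $g$ with $g(\hat X)\succ0$, condition (1) of Theorem \ref{main} follows from
\begin{enumerate}
\item[$(1')$] $g(X)\succeq0$ implies $f(X)\succeq0$, for all tuples $X$ of symmetric matrices.
\end{enumerate}
It does not.

\begin{example}
Let
\[
f=(x_1^2-x_2^2)\,\Id_3,\qquad
g=\begin{pmatrix}x_1^2&x_1x_2&0\\ x_2x_1&x_1^2&0\\ 0&0&2x_1^2-x_2^2\end{pmatrix}.
\]
Then $g(1,0)\succ0$. Suppose that $g(X)\succeq0$. The last diagonal block gives $\ker X_1\subseteq\ker X_2$, so $\ran X_2\subseteq\ran X_1$ by symmetry. Given $v$, choose $u$ with $X_1u=-X_2v$. The quadratic form of $g(X)$ at $(u,v,0)$ equals $\|X_1v\|^2-\|X_2v\|^2$, which is therefore nonnegative. Thus $f(X)\succeq0$, and $(1')$ holds.

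Now take $n=3$, $X_1=e_1e_3^T+e_3e_1^T$, $X_2=\sqrt2\,(e_2e_3^T+e_3e_2^T)$ and $Q=e_3$. The compression of $g(X)$ by $\Id_3\otimes Q$ is $\operatorname{diag}(1,1,0)\succeq0$, while that of $f(X)$ is $-\Id_3$. By Remark \ref{allQ}, condition (1) fails.
\end{example}

\subsection{Proof of Theorem \ref{hered}}
Complete positivity gives (2)$\Rightarrow$(1). For the converse, define $K$ by \eqref{pair}, with $X$ ranging over all tuples of square matrices. Step 1, the equivalence \eqref{key}, the verification of (a) and Step 3 apply unchanged.

To verify (b), let $G\succ0$, let $\Pi$ be the orthogonal projection onto $L$, and put $\Pi X=(\Pi X_1,\dots,\Pi X_m)$. For $h=f$ and $h=g$ we have
\[
h(\Pi X)=(\Id_q\otimes\Pi)\,h(X)\,(\Id_q\otimes\Pi).
\]
So $g(\Pi X)\succeq0$ by \eqref{key}, and (1) gives $a=w^Tf(\Pi X)\,w\ge0$. \qed

\subsection*{Discussion of the method}
The only earlier proof of the quadratic theorem that we know is the one in \cite{GYZ}, which separates sets of \emph{coefficient matrices}. It uses a criterion for positivity in terms of coefficients \cite[Theorem 4.1]{GYZ}, Choi's theorem, and a compactness argument for the distance between two unbounded convex sets. It must then build a matrix tuple out of the separating functional. Quoting semidefinite duality would replace the distance argument, but the passage to coefficient matrices and back to tuples would remain.

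The proofs of the related results have similar parts. The convex Positivstellensatz \cite{HKMconvex} needs the closedness of a truncated quadratic module and a Gelfand--Naimark--Segal construction. The linear Positivstellensatz \cite[Corollary 3.7]{HKMlinear} constructs a completely positive map on a subspace and then extends it. For arbitrary degree, the closest result we know is \cite[Theorem 3.1]{Cim}. It has scalar multipliers, assumes no strictly feasible point, and gives a certificate up to closure, again through a Gelfand--Naimark--Segal construction.

Here we separate sets of \emph{values}. Every point of $K$ already comes from a tuple, so no tuple has to be reconstructed. The other cone is open, so no closedness or distance estimate is needed. The separating functional is itself the multiplier. Since coefficient matrices never appear, the nonhomogeneous case left open in \cite{GYZ} requires no extra work.

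The individual tools are known. The plan is Yakubovich's. Obtaining convexity from direct sums is standard in noncommutative convexity, and it is used for tuples paired with vectors in \cite{Cim}. Time shifts play a similar role in the S-procedure of Megretski and Treil \cite{MT}. Reading the matrices $V_k$ off a positive functional is familiar from \cite{Choi,HKMlinear}. What we add is the choice of the pairs \eqref{pair}, together with the observation \eqref{key} that turns the projection hypothesis into the hypothesis of Yakubovich's separation argument.

\end{document}
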